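\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{Res}

\title{On the universality of phaseless polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The complex polynomials of degree at most $n$ with prescribed moduli at $2n+1-d\geq n+1$ points, taken up to a phase, typically form a closed $d$-manifold. We ask which manifolds occur, and show that they are exactly the boundaries of compact parallelizable manifolds. One fixed array of nodes produces all of them. The same construction shows that the existence of a phaseless interpolant at $2n+1$ nodes is $\exists\R$-complete when the data are given by arithmetic circuits.
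\end{abstract}

\section{Introduction}

In classical interpolation, the polynomials that fit the data form an affine space, so the ambiguity left by the data is described by one number, its dimension. In \emph{phase retrieval} only the moduli of the measurements are recorded, and the ambiguity can have a shape.

Phaseless polynomial interpolation was studied from the viewpoint of information-based complexity in \cite{PS19}. Several arguments there examine the set of all polynomials that agree with the evaluations made so far. After $n+1$ evaluations with non-zero results, this set is finite for real polynomials of degree at most $n$, and it is a torus for complex ones. In the real case $2n+1$ evaluations allow recovery in polynomial time. For rational coefficients, \cite{PS26} extends polynomial-time reconstruction to $2n-k$ values with $k$ fixed, and proves NP-completeness for $(1+c)n+2$ values with $0\leq c<1$. Work on the complex case has concentrated on unique or finitely many solutions: $4n$ suitable nodes identify every polynomial \cite{BH}, no $2n+1$ linear functionals identify almost every polynomial \cite{Xu}, and the ambiguity left by the moduli on a whole circle is described in \cite{BP}.

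Here we ask what the set of complex interpolants can look like when the number of nodes lies between $n+1$ and $2n+1$. For almost all values it is a closed manifold, possibly empty. We determine which manifolds arise in this way: \emph{exactly those that bound a compact parallelizable manifold}. Thus the solutions of a phaseless interpolation problem in one variable may form any closed orientable surface or $3$-manifold, or any exotic $7$-sphere, and may have any finitely presented fundamental group. The nodes can be fixed in advance, so that the manifold is selected by the values alone. The construction is efficient. As a consequence, deciding whether $2n+1$ moduli can be interpolated is complete for the existential theory of the reals, if numbers are given by arithmetic circuits.

The closest earlier results that we know concern mechanical linkages. In the tradition of \cite{Mnev}, it is shown in \cite{KM02} that for every closed manifold, a disjoint union of finitely many copies of it is the moduli space of a planar linkage. Realizability of linkages is $\exists\R$-complete \cite{Sch}. From this line of work we take the idea of splitting a polynomial system into elementary operations. The constructions themselves do not carry over. A linkage is programmed by its graph, whose short cycles give linear relations among a few edge vectors, whereas any $n+1$ evaluations of a polynomial are linearly independent. We use instead the weak interactions among the roots of a polynomial. One inequality will exclude all unwanted solutions, so that no additional copies appear.

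Section~\ref{s:framework} fixes the terminology. Section~\ref{s:obstruction} gives examples and the necessary condition. Section~\ref{s:quadratic} describes manifolds by quadratic systems of a special form, and Section~\ref{s:nodes} turns such systems into interpolation problems. Section~\ref{s:complexity} treats complexity, and Section~\ref{s:summary} lists open questions.

\section{Framework and problem statement}\label{s:framework}

As in \cite{PS19}, $\C_n[x]$ and $\R_n[x]$ are the spaces of complex and real polynomials of degree at most $n$, and $\overline{\C_n[x]}$ is the quotient of $\C_n[x]$ by multiplication by numbers of modulus one. With the class of zero removed, this quotient is a smooth manifold of dimension $2n+1$. All manifolds below are smooth and have components of equal dimension. A manifold is \emph{parallelizable} if its tangent bundle is trivial, and \emph{stably parallelizable} if this bundle becomes trivial after adding a trivial one.

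Let $n\geq1$ and $m\geq n+1$. A \emph{phaseless interpolation problem} of degree $n$ consists of distinct nodes $z_1,\dots,z_m\in\C$ and positive values $y_1,\dots,y_m$. Its \emph{solution set} is
\[
S=\{P\in\overline{\C_n[x]}\colon |P(z_j)|=y_j\ \text{for}\ 1\leq j\leq m\}.
\]
This is the fibre $N^{-1}(y)$ of the nonadaptive information operator $N(P)=(|P(z_1)|,\dots,|P(z_m)|)$. It is compact by Lagrange's formula.

A system of equations $H=0$, where $H$ is a smooth map from a manifold to $\R^k$, is \emph{regular} if the differential of $H$ is surjective at every solution. This applies in particular to interpolation problems. By Sard's theorem, for any nodes the problem is regular for almost all values. If it is regular and solvable, then $S$ is a closed manifold of dimension $2n+1-m$. Our aim is to classify these manifolds up to diffeomorphism.

We will repeatedly use the following standard consequence of the implicit function theorem and the tubular neighbourhood theorem.

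\medskip
\noindent\textbf{Stability.} \emph{Suppose that $H=0$ is regular, that smooth maps $H_\lambda$ tend to $H$ in the $C^1$ sense on compact sets as $\lambda\to0$, and that the solutions of all these systems lie in one compact set. Then for small $\lambda$ the system $H_\lambda=0$ is regular, and its solution set is diffeomorphic to that of $H=0$.}
\medskip

Empty solution sets are allowed here. We say that a statement holds \emph{for $\delta_0\gg\delta_1\gg\dots\gg\delta_r$} if it holds whenever $\delta_0>0$ is small enough, $\delta_1>0$ is small enough depending on $\delta_0$, and so on. Finitely many statements that hold in this sense also hold simultaneously.

\section{An obstruction}\label{s:obstruction}

For $m=n+1$ the phases at the nodes are arbitrary, and $S$ is the torus $T^n$. One more node leads to a well-studied family of spaces.

\begin{example}
The values of a cubic at $0,1,2,3,4$ are subject to the single relation
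\[
P(0)-4P(1)+6P(2)-4P(3)+P(4)=0.
\]
If the moduli are $12,3,2,3,12$, then all five terms have modulus $12$. So $S$ is the space of planar equilateral pentagons, which is a surface of genus four \cite{KM95}. In the same way, every problem with $n+2$ nodes gives a space of planar polygons with fixed side lengths. These spaces are special; for instance, their homology has no torsion \cite{FS}.
\end{example}

\begin{example}\label{e:real}
With $2n+1$ real nodes, the data determine the polynomial $|P(x)|^2$, $x\in\R$. If it has $2n$ distinct non-real roots, a solution is obtained by choosing one root from each conjugate pair. Then $S$ has $2^n$ points.
\end{example}

The following restriction holds for all nodes.

\begin{theorem}\label{t:necessary}
The solution set of a regular phaseless interpolation problem is the boundary of a compact parallelizable manifold.
\end{theorem}

\begin{proof}
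The torus $T^n$ bounds the product of a disc and $T^{n-1}$, so assume that $k=m-n-1\geq1$. The first $n+1$ conditions define $T^n$, and the others form a regular system $H=0$ with $H\colon T^n\to\R^k$. By Sard's theorem, the map $H/|H|$ from $T^n\setminus S$ to the unit sphere has a regular value $e$. Then $W=H^{-1}(\{te\colon t\geq0\})$ is a compact manifold with boundary $S$. Its normal bundle in $T^n$ is trivial, so $W$ is stably parallelizable. Discard the closed components of $W$. A connected stably parallelizable manifold with non-empty boundary is parallelizable \cite[Lemma~3.4]{KeM}.
\end{proof}

The next two sections show that there is no other restriction.

\section{Quadratic systems}\label{s:quadratic}

The first step is classical in substance; see \cite{Sei} and \cite{AK}. We include a proof of the version we need.

\begin{theorem}\label{t:sphere}
Let a closed $d$-manifold $M$ bound a compact parallelizable manifold. Then for some $\nu$ there is a polynomial map $H\colon\R^\nu\to\R^{\nu-1-d}$ with rational coefficients such that the system
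\begin{equation}\label{eq:sphere}
H(x)=0,\qquad |x|^2=4
\end{equation}
is regular and its solution set is diffeomorphic to $M$.
\end{theorem}

\begin{proof}
Let $M=\partial W$ with $W$ compact and parallelizable. Attach an open collar to $W$ to obtain a parallelizable manifold $V$ without boundary. Choose a smooth $f\colon V\to\R$ with regular value $0$, such that $W=\{f\leq0\}$ and $M=\{f=0\}$. Embed $V$ in the sphere $|x|^2=4$ of $\R^\nu$, with $\nu$ large. The normal bundle is stably trivial and its rank exceeds $\dim V$, so it is trivial. Hence an open subset of the sphere can be identified with $V\times\R^{\nu-d-2}$. On this subset put
\[
H_0(z,v)=(f(z)+|v|^2,\ v).
\]
The system $H_0=0$ is regular and defines $M\times\{0\}$. The set $K$ on which the first coordinate of $H_0$ is non-positive is compact. Take a smooth function $0\leq\chi\leq1$ with compact support in $V\times\R^{\nu-d-2}$, equal to $1$ near $K$. The map $\chi H_0+(1-\chi)(1,0)$ is smooth on the whole sphere. It equals $H_0$ near $K$, and its first coordinate is positive outside $K$. By stability, any sufficiently good $C^1$ approximation of it by a polynomial map with rational coefficients can serve as $H$.
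\end{proof}

We now describe the systems that interpolation will be able to imitate. Given integers $0\leq d<s$, put $c=s-d$ and $\mu=s+c+1=2s+1-d$, and let
\[
\xi_k=k-\tfrac12,\qquad p_0(x)=\prod_{k=1}^s(x-\xi_k),\qquad
\psi(x)=\frac{(-1)^c\,p_0(x)}{\prod_{j=1}^{\mu}(x-j)}.
\]
The sign of $p_0'(\xi_k)$ is $(-1)^{s-k}$, and the sign of the denominator at $\xi_k$ is $(-1)^{\mu-k+1}$. Therefore
\[
\kappa_k=\psi'(\xi_k)>0\qquad(1\leq k\leq s).
\]
A \emph{model system} of type $(s,d)$ is a system in $b\in\R^s$ of the form
\begin{equation}\label{eq:model}
\sum_{k=1}^s\kappa_k\,q(\xi_k)\,b_k^2+\Gamma(q,b)=\Delta(q)
\qquad\text{for all}\ q\in\R_{c-1}[x],
\end{equation}
where $\Gamma$ is a real bilinear form and $\Delta$ is a real linear form. We regard it as $c$ equations, by letting $q$ run through a basis. The equation for $q=1$ shows that its solution set is compact.

\begin{theorem}\label{t:model}
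Let \eqref{eq:sphere} be a regular system, where $H\colon\R^\nu\to\R^{\nu-1-d}$ is computed by affine operations and $g$ squarings. For every $s\geq\nu+2g+d+1$ there is a regular model system of type $(s,d)$ whose solution set is diffeomorphic to that of \eqref{eq:sphere}.
\end{theorem}

Every polynomial map can be computed in this way, because $4ab=(a+b)^2-(a-b)^2$.

\begin{proof}
We use variables $u_1,\dots,u_s$, of which the first $\nu$ stand for $x$. For each squaring take the next two variables $u_k,u_{k+1}$. Write one equation saying that $u_k$ is the required affine function of earlier variables, and the equation $u_k^2=u_{k+1}$. This uses only indices up to $\nu+2g\leq c-1$. For each remaining variable write $u_k=0$. Finally write the equations $H=0$, which are now affine. There are $(s-\nu)+(\nu-1-d)=c-1$ equations in all. No variable is squared twice, so we can number them as
\begin{equation}\label{eq:gates}
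e_ku_k^2=\ell_k(u)\qquad(1\leq k<c),
\end{equation}
with $e_k\in\{0,1\}$ and $\ell_k$ affine.

Let $q_c(x)=\prod_{k<c}(x-\xi_k)$ and $Q_c(u)=\sum_{k\geq c}\kappa_kq_c(\xi_k)u_k^2$. The coefficients in this sum are positive. We add the equation
\begin{equation}\label{eq:ellipsoid}
\sum_{k\leq\nu}u_k^2+\delta\sum_{\nu<k<c}u_k^2+Q_c(u)=4.
\end{equation}
The variables $u_{\nu+1},\dots,u_s$ can be eliminated one after another, which does not affect regularity. What remains is $H(x)=0$ and $|x|^2+\delta\sigma(x)=4$, where $\sigma$ is a sum of squares of polynomials. All solutions satisfy $|x|\leq2$. By stability, for small $\delta>0$ the system \eqref{eq:gates}, \eqref{eq:ellipsoid} is regular and has the required solution set. Fix such a $\delta$.

Next, put $b_k=u_k$ for $k<c$ and $b_k=\delta'u_k$ for $k\geq c$, where $\delta'>0$. For $k<c$ define $q_k\in\R_{c-2}[x]$ by $q_k(\xi_k)=1/\kappa_k$ and $q_k(\xi_l)=0$ for all other $l<c$. Then $q_1,\dots,q_c$ is a basis of $\R_{c-1}[x]$, and
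\begin{align*}
Q_k(u)&:=\sum_{l=1}^s\kappa_lq_k(\xi_l)b_l^2
=u_k^2+\delta'^2\sum_{l\geq c}\kappa_lq_k(\xi_l)u_l^2\qquad(k<c),\\
Q_c(u)&=\delta'^{-2}\sum_{l=1}^s\kappa_lq_c(\xi_l)b_l^2.
\end{align*}
Consider the system
\[
(e_k+\delta')Q_k=\ell_k\quad(k<c),\qquad
\sum_{k\leq\nu}Q_k+\delta\sum_{\nu<k<c}Q_k+Q_c=4.
\]
As $\delta'\to0$, its coefficients in the variables $u$ tend to those of \eqref{eq:gates}, \eqref{eq:ellipsoid}. Its solutions stay bounded, because the form in \eqref{eq:ellipsoid} is positive definite. So stability applies again. For $\delta'>0$, an invertible linear recombination of the equations expresses each of $Q_1,\dots,Q_{c-1},\delta'^2Q_c$ as an affine function of $b$. This is a model system.
\end{proof}

\section{Universal nodes}\label{s:nodes}

For $n\geq73$, let $s$ be the largest integer with $s+72s^2\leq n$. Let $\Omega$ consist of the first $n-s$ of the Gaussian integers
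\[
10s^2+u+iv,\qquad u\geq1,\quad 1\leq|v|\leq6s,
\]
in the lexicographic order of $(u,v)$. It contains the set $\Omega_0$ of all $72s^2$ such points with $u\leq6s$. For $0<\theta<1$, let $Z_n(\theta)$ be the following list of $2n+1$ nodes:
\[
\text{first the pairs}\ \ w,\ w+\theta\quad(w\in\Omega),\qquad
\text{then}\ \ 1,2,\dots,2s+1.
\]
Fix $0\leq d<s$ and keep the notation of Section~\ref{s:quadratic}. The real nodes among the first $2n+1-d$ nodes of the list are $1,\dots,\mu$.

The values will force an interpolant to have one root near each $\xi_k$ and one near each $w\in\Omega$. The imaginary parts of the former will play the role of the variables $b_k$, and the real nodes will produce the quadratic terms of \eqref{eq:model}. The root near $w$ will react to these variables and contribute a linear term. That term is a multiple of
\[
\Gamma_w(q,b)=\im\bigl(q(w)\psi(w)\bigr)\,\im B_b(w),
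\qquad\text{where}\quad B_b(x)=\sum_{k=1}^s\frac{b_k}{x-\xi_k}.
\]
We first check that these contributions generate all linear terms, even if their signs are prescribed.

\begin{theorem}\label{t:span}
For every bilinear form $\Gamma$ on $\R_{c-1}[x]\times\R^s$ there are real numbers $h_w$ such that
\begin{equation}\label{eq:h}
\Gamma=2\sum_{w\in\Omega}h_w\Gamma_w
\qquad\text{and}\qquad
h_w\im\psi(w)<0\quad\text{for all}\ w\in\Omega.
\end{equation}
\end{theorem}

\begin{proof}
Let $\re w\geq10s^2+1$ and $0<\im w\leq6s$. For real $t\leq2s+1$, the angle $\arg(w-t)$ increases with $t$ and lies in $(0,3/(4s))$. Since $\xi_k<k$,
\[
0<\sum_{j=1}^\mu\arg(w-j)-\sum_{k=1}^s\arg(w-\xi_k)<\frac{3(2s+1)}{4s}<\pi.
\]
Together with conjugation, this gives $\im\psi(w)\neq0$ on $\Omega$.

We claim that the forms $\Gamma_w$, $w\in\Omega_0$, span the space of all bilinear forms. Otherwise they annihilate a non-zero element of $\R_{c-1}[x]\otimes\R^s$. Since $\im(w-\xi_k)^{-1}=-\im w/|w-\xi_k|^2$, this means that for some $r_1,\dots,r_s\in\R_{c-1}[x]$, not all zero,
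\[
\sum_{k=1}^s\frac{\im\bigl(r_k(w)\psi(w)\bigr)}{|w-\xi_k|^2}=0\qquad(w\in\Omega_0).
\]
After multiplication by $|p_0(w)|^2\prod_j|w-j|^2$, the left side is a polynomial in $\re w$ and $\im w$ of degree at most $(c-1)+s+\mu+(2s-2)<6s$. It vanishes on a $6s\times6s$ grid, hence identically. We may therefore replace $w$ and $\overline w$ by independent variables $z$ and $z'$:
\[
\sum_{k=1}^s\frac{r_k(z)\psi(z)-r_k(z')\psi(z')}{(z-\xi_k)(z'-\xi_k)}=0.
\]
As $\psi(\xi_k)=0$, the residue at $z'=\xi_k$ is $r_k(z)\psi(z)/(z-\xi_k)$. So every $r_k$ is zero, a contradiction.

For $w\notin\Omega_0$ take $h_w=\pm1$, with the sign required in \eqref{eq:h}. The set $\Omega_0$ consists of conjugate pairs, and $\Gamma_{\overline w}=\Gamma_w$. By the claim, the first condition in \eqref{eq:h} can be met by prescribing a suitable value $\gamma$ of $h_w+h_{\overline w}$ for each pair. Name the two points so that $\im\psi(w)<0<\im\psi(\overline w)$, and take $h_w=\gamma^2+\gamma+1$ and $h_{\overline w}=-\gamma^2-1$.
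\end{proof}

To read off equations from the real nodes, define, for $q\in\R_{c-1}[x]$ and a function $f$ on $\{1,\dots,\mu\}$,
\[
L_q(f)=-\sum_{j=1}^\mu f(j)\,q(j)\res_{x=j}\psi(x).
\]
The weights in this sum are real. Suppose that $f$ is a rational function which is finite at infinity and at $1,\dots,\mu$. Since $q\psi=O(x^{-2})$ at infinity, $L_q(f)$ is the sum of the residues of $fq\psi$ at the poles of $f$. For $a=(a_0,\dots,a_s)\in\R^{s+1}$ write
\[
A_a(x)=a_0+\sum_{k=1}^s\frac{a_k}{x-\xi_k}.
\]
Because $\psi(\xi_k)=0$ and $\psi'(\xi_k)=\kappa_k$, we obtain
\begin{equation}\label{eq:residues}
\begin{aligned}
L_q(A_a)&=0,& L_q(A_a^2)&=\sum_{k=1}^s\kappa_kq(\xi_k)a_k^2,\\
L_q\Bigl(\frac1{x-w}\Bigr)&=q(w)\psi(w),\qquad& L_q(B_b^2)&=\sum_{k=1}^s\kappa_kq(\xi_k)b_k^2.
\end{aligned}
\end{equation}
The residues of $\psi$ at $1,\dots,\mu$ are non-zero, so $L_q\neq0$ for $q\neq0$. Hence every linear form in $q$ equals $L_q(\eta)$ for some $\eta\in\R^\mu$, and the common kernel of the $L_q$ on $\R^\mu$ has dimension $\mu-c=s+1$. The map $a\mapsto(A_a(1),\dots,A_a(\mu))$ is injective, since $p_0A_a$ has degree at most $s$. It is therefore an isomorphism onto that kernel.

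\begin{theorem}\label{t:simulation}
Let \eqref{eq:model} be a regular model system of type $(s,d)$, with solution set $M$, possibly empty. Choose $h_w$ satisfying \eqref{eq:h}, and $\eta\in\R^\mu$ with $L_q(\eta)=\Delta(q)$ for all $q$. Put
\[
P_\eps(x)=p_0(x)\prod_{w\in\Omega}(x-w-i\eps h_w).
\]
Then for $\eps\gg\theta$ the conditions
\begin{equation}\label{eq:problem}
\begin{aligned}
|P(j)|^2&=(1+\eps^2\eta_j)\,|P_\eps(j)|^2&&(1\leq j\leq\mu),\\
|P(z)|^2&=|P_\eps(z)|^2&&(z\in\Omega\cup(\Omega+\theta))
\end{aligned}
\end{equation}
form a regular phaseless interpolation problem of degree $n$, whose solution set is diffeomorphic to $M$.
\end{theorem}

\begin{proof}
The right sides are positive for $\eps\gg\theta$, since $h_w\neq0$. Write $R=P/P_\eps$.

\emph{Step 1: merging the pairs of nodes.} Given the condition at $w$, the condition at $w+\theta$ can be written as $(|R(w+\theta)|^2-|R(w)|^2)/\theta=0$. For fixed $\eps$ and $\theta\to0$, the system therefore tends to
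\begin{equation}\label{eq:confluent}
|R(j)|^2=1+\eps^2\eta_j,\qquad |R(w)|^2=1,\qquad (\partial|R|^2)(w)=0,
\end{equation}
where $\partial$ is the derivative in the real direction. The left sides are quadratic forms in $P$, so the convergence is $C^1$ on compact sets. The moduli at the $\mu+|\Omega|\geq n+1$ points $j$ and $w$ do not depend on $\theta$, and they confine all solutions to one compact set. By stability, it suffices to show that for small $\eps$ the system \eqref{eq:confluent} is regular and has solution set diffeomorphic to $M$.

In Steps 2--4 we consider an arbitrary sequence $\eps\to0^+$, with a solution $P$ of \eqref{eq:confluent} for each of its terms. We fix the phase by making the coefficient of $x^n$ real and non-negative.

\emph{Step 2: the solutions tend to $P_0$.} By Lagrange's formula they are bounded. Any limit point vanishes on $\Omega$, so it has the form $p\prod_w(x-w)$, where $\deg p\leq s$ and $|p(j)|=|p_0(j)|$ for $1\leq j\leq\mu$. By partial fractions, $p/p_0=1+A_\alpha+iB_\beta$ with real vectors $\alpha,\beta$ and $1+\alpha_0\geq0$. Then $2A_\alpha+A_\alpha^2+B_\beta^2$ vanishes at the real nodes. Applying $L_1$, that is, $L_q$ with $q=1$, gives $\sum_{k\geq1}\kappa_k(\alpha_k^2+\beta_k^2)=0$. So $p/p_0$ is a non-negative constant, and this constant is $1$.

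The polynomial $P_0=p_0\prod_w(x-w)$ has degree $n$ and simple roots. Hence the formula
\[
P=p_0\,(1+A_\alpha+iB_\beta)\prod_{w\in\Omega}(x-\zeta_w)
\]
defines smooth coordinates $(\alpha,\beta,\zeta)\in\R^{s+1}\times\R^s\times\C^\Omega$ on a neighbourhood of $P_0$ in $\overline{\C_n[x]}$. Define $t_w$ by $\zeta_w=w+\eps(ih_w+t_w)$. Then
\begin{equation}\label{eq:R}
R=(1+A_\alpha+iB_\beta)\prod_{w\in\Omega}\Bigl(1-\frac{\eps t_w}{x-w-i\eps h_w}\Bigr),
\end{equation}
and we have shown that $\alpha$, $\beta$ and $\eps t$ tend to $0$.

\emph{Step 3: no root is reflected.} Let $E_w$ be the expression \eqref{eq:R} with the factor indexed by $w$ removed. Then $E_w(w)\to1$ and $E_w'(w)\to0$. The removed factor is $(x-\zeta_w)/(x-w-i\eps h_w)$, so
\begin{equation}\label{eq:local}
\begin{aligned}
R(w)&=\frac{ih_w+t_w}{ih_w}\,E_w(w),\\
(\partial|R|^2)(w)&=2|R(w)|^2\left(-\frac{\re t_w}{\eps\,|ih_w+t_w|^2}+\re\frac{E_w'(w)}{E_w(w)}\right).
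\end{aligned}
\end{equation}
By \eqref{eq:confluent}, $|ih_w+t_w|\to|h_w|$ and $\re t_w=O(\eps)$. Thus $t$ is bounded, and the only possible limit points of $t_w$ are $0$ and $-2ih_w$. The second corresponds to reflecting the root in the horizontal line through $w$.

At the real nodes, \eqref{eq:confluent} and \eqref{eq:R} now give
\begin{equation}\label{eq:realnodes}
2A_\alpha(j)+A_\alpha(j)^2+B_\beta(j)^2=2\eps\sum_{w}\re\frac{t_w}{j-w}+O(\eps^2).
\end{equation}
Applying $L_1$ and using \eqref{eq:residues}, we get
\begin{equation}\label{eq:key}
0\leq\sum_{k=1}^s\kappa_k(\alpha_k^2+\beta_k^2)=2\eps\sum_w\re\bigl(t_w\psi(w)\bigr)+O(\eps^2).
\end{equation}
So $\sum_w\re(t_w\psi(w))\geq0$ at every limit point of $t$. A coordinate equal to $-2ih_w$ contributes $2h_w\im\psi(w)$ to this sum, which is negative by \eqref{eq:h}. A coordinate equal to $0$ contributes nothing. Therefore $t\to0$.

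\emph{Step 4: the size of the solutions.} We have $E_w(w)=1+O(|\alpha|+|\beta|+\eps)$. The condition $|R(w)|=1$ then gives $2h_w\im t_w+|t_w|^2=O(|\alpha|+|\beta|+\eps)$. Since $t\to0$ and $\re t_w=O(\eps)$, it follows that
\[
t=O(|\alpha|+|\beta|+\eps).
\]
By \eqref{eq:key}, $|\beta|^2=O(\eps|t|+\eps^2)$. The values $A_\alpha(j)$ determine $\alpha$ linearly, and $\alpha\to0$, so \eqref{eq:realnodes} gives $\alpha=O(\eps|t|+\eps^2)$. Hence $t=O(|\beta|+\eps)$ and $|\beta|^2=O(\eps|\beta|+\eps^2)$. We conclude that
\[
\beta=O(\eps),\qquad t=O(\eps),\qquad \alpha=O(\eps^2).
\]

\emph{Step 5: rescaling.} Substitute $\alpha=\eps^2a$, $\beta=\eps b$ and $t=\eps\tau$. The sequence above was arbitrary, so for small $\eps$ all solutions of \eqref{eq:confluent} lie in one bounded set of the variables $(a,b,\tau)$. Move the right sides of \eqref{eq:confluent} to the left, and divide the first group of equations by $\eps^2$ and the second by $\eps$. By \eqref{eq:R} and \eqref{eq:local}, on any ball the resulting equations extend smoothly to $\eps=0$, where they read
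\begin{gather}
2A_a(j)+B_b(j)^2-2\sum_w\re\frac{\tau_w}{j-w}-\eta_j=0,\label{eq:limit1}\\
\frac{2\im\tau_w}{h_w}-2\im B_b(w)=0,\qquad -\frac{2\re\tau_w}{h_w^2}=0.\label{eq:limit2}
\end{gather}
Equations \eqref{eq:limit2} say that $\tau_w=ih_w\im B_b(w)$. The vectors $(A_a(j))_j$ parametrize the common kernel of the $L_q$. So, after an invertible linear recombination, \eqref{eq:limit1} consists of $s+1$ equations that express $a$ through $b$ and $\tau$, and of the $c$ equations obtained by applying $L_q$. By \eqref{eq:residues}, the latter are
\[
\sum_{k=1}^s\kappa_kq(\xi_k)b_k^2+2\sum_wh_w\im\bigl(q(w)\psi(w)\bigr)\im B_b(w)=L_q(\eta).
\]
This is exactly \eqref{eq:model}. Therefore \eqref{eq:limit1}, \eqref{eq:limit2} is a regular system, and its solution set is the graph of a smooth map on $M$. Stability, applied on a sufficiently large ball, finishes the proof.
\end{proof}

We can now answer the question of Section~\ref{s:framework}.

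\begin{theorem}\label{t:main}
There are rational numbers $\theta_n\in(0,1)$, $n\geq73$, such that for every non-empty closed manifold $M$, of any dimension $d\geq0$, the following are equivalent:
\begin{enumerate}
\item $M$ is diffeomorphic to the solution set of a regular phaseless interpolation problem;
\item $M$ is the boundary of a compact parallelizable manifold;
\item for every sufficiently large $n$, $M$ is diffeomorphic to the solution set of a regular problem of degree $n$, with rational values, on the first $2n+1-d$ nodes of $Z_n(\theta_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) by Theorem~\ref{t:necessary}.

The systems in Theorem~\ref{t:sphere} have rational coefficients, so the manifolds satisfying (2) fall into countably many diffeomorphism types $M_1,M_2,\dots$. Since $s\to\infty$ as $n\to\infty$, Theorems~\ref{t:sphere}, \ref{t:model} and~\ref{t:simulation} give numbers $n_k$ with the following property. For each $n\geq n_k$ and all sufficiently small $\theta$, the manifold $M_k$ is realized by a regular problem on the first $2n+1-\dim M_k$ nodes of $Z_n(\theta)$. Choose a rational $\theta_n$ that is small enough for the finitely many $k\leq n$ with $n_k\leq n$. Then $M_k$ is realized for all $n\geq\max(k,n_k)$. By stability, the values can be replaced by nearby rational ones.
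\end{proof}

\begin{corollary}
For regular phaseless interpolation problems the following hold.
\begin{enumerate}
\item The possible numbers of solutions at $2n+1$ nodes, as $n$ varies, are exactly the even numbers.
\item Every closed orientable manifold of dimension $1$, $2$ or $3$ is a solution set.
\item A closed connected manifold is a component of a solution set if and only if it is stably parallelizable.
\item Every exotic $7$-sphere is a solution set. The exotic $8$-sphere is a component of a solution set, but is never a whole one.
\item Every finitely presented group is the fundamental group of a connected solution set.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), and for (2) in dimensions $1$ and $2$, use intervals, discs and handlebodies. A closed orientable $3$-manifold bounds a spin $4$-manifold without closed components \cite{Kirby}. That $4$-manifold is parallelizable, since it has the homotopy type of a $3$-complex. In (3), necessity follows from Theorem~\ref{t:necessary}, and for sufficiency we use the boundary of $M\times[0,1]$. For (4), by \cite{KeM} every homotopy sphere is stably parallelizable, every homotopy $7$-sphere bounds a parallelizable manifold, and the exotic $8$-sphere does not. For (5), embed a finite connected $2$-complex with the given fundamental group in $\R^6$, and take the boundary of a smooth regular neighbourhood. By general position it has the same fundamental group.
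\end{proof}

The necessity of an even number in (1) is the usual mod $2$ degree argument, which is also the basis of \cite{Xu}.

\section{Complexity of finding an interpolant}\label{s:complexity}

For real polynomials and $2n+1$ nodes, the algorithm of \cite{PS19} computes the only candidate up to sign. So the existence of an interpolant is decided with polynomially many arithmetic operations. The same is true for complex polynomials at $2n+1$ real nodes: as in Example~\ref{e:real}, one has only to test a univariate polynomial for non-negativity. We show that general complex nodes behave differently.

The class $\exists\R$ consists of the decision problems that reduce in polynomial time, on a Turing machine, to the truth of existential sentences over the ordered field $\R$. It contains NP. To reflect unit-cost arithmetic, we encode a rational number by an \emph{arithmetic circuit} that computes it from $1$ by $+,-,\times,\div$. We use two known facts.
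\begin{itemize}
\item It is $\exists\R$-complete to decide whether given integer polynomials of degree at most $2$ have a common zero in the closed unit ball \cite{Sch}.
\item An existential formula of length $\ell$ over $\R$, built from integer polynomials of degree at most $2$, is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and coefficient bit lengths at most $2^{\ell^{O(1)}}$ \cite[Chapter~14]{BPR}.
\end{itemize}
Passing to critical points and replacing infinitesimals by repeated squaring, as we do below, are standard techniques of algorithmic real algebraic geometry.

\begin{theorem}\label{t:complexity}
The following problem is $\exists\R$-complete. Given circuits for the real and imaginary parts of distinct nodes $z_1,\dots,z_{2n+1}$, and for rational numbers $Y_1,\dots,Y_{2n+1}$, decide whether some $P\in\C_n[x]$ satisfies $|P(z_j)|^2=Y_j$ for all $j$. In the reduction, the nodes depend only on the length of the instance being reduced.
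\end{theorem}

\begin{proof}
For membership in $\exists\R$, introduce variables for the coefficients of $P$ and for the results of all gates.

For hardness, let $f_1,f_2,\dots$ be an instance of length $\ell$ of the unit ball problem. Regard the $f_k$ as polynomials in $r=\ell+1$ variables, at least one of which does not occur in them. The instance is positive if and only if
\[
F(x)=\sum_kf_k(x)^2+(|x|^2-1)^2
\]
has a zero in $\R^r$. Consider the following system in $(x,t,t')\in\R^{r+2}$:
\begin{equation}\label{eq:morse}
\nabla F(x)=(\delta_1,\dots,\delta_r),\qquad F(x)+t^2=\delta_0,\qquad |x|^2+t^2+t'^2=4.
\end{equation}
We claim that for $\delta_0\gg\dots\gg\delta_r$ it is regular, and that it is solvable exactly when $F$ has a zero.

The polynomial $F$ attains its minimum and has finitely many critical values. Let $\delta_0<1$ be smaller than all positive critical values. If $\min F>0$, there is no solution. Suppose that $\min F=0$. For small $\delta_1,\dots,\delta_r$, the minimum of $F(x)-\sum_k\delta_kx_k$ on the compact set $\{F\leq\delta_0\}$ is attained at a point where $F<\delta_0$. This gives a solution of the first two conditions. Every such solution has $|x|^2<2$ and $t^2<1$, so it extends to a solution of \eqref{eq:morse}, and $t'\neq0$. Also $t\neq0$ for small $\delta_1,\dots,\delta_r$, since $\nabla F$ is bounded away from zero on $\{F=\delta_0\}$. Finally, the critical values of the map $\nabla F$ form a semialgebraic set of measure zero. They therefore lie in the zero set of a non-zero polynomial, which is avoided for $\delta_1\gg\dots\gg\delta_r$. So the Hessian of $F$ is invertible at every solution. The Jacobian of \eqref{eq:morse} is block triangular, with the Hessian, $2t$ and $2t'$ on the diagonal. This proves the claim.

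The system \eqref{eq:morse} has the form \eqref{eq:sphere} with $d=0$, and it needs only polynomially many squarings. Apply Theorem~\ref{t:model} with $s$ a fixed, sufficiently large polynomial in $\ell$. Then apply Theorem~\ref{t:simulation} with $n=s+72s^2$. We obtain a problem \eqref{eq:problem} on the $2n+1$ nodes $Z_n(\theta)$. For
\begin{equation}\label{eq:hierarchy}
\delta_0\gg\dots\gg\delta_r\gg\delta\gg\delta'\gg\eps\gg\theta
\end{equation}
it is solvable exactly when the instance is positive. Rename the last four parameters $\delta_{r+1},\dots,\delta_{r+4}$.

In polynomial time we can write circuits that compute the nodes and the squared values from these parameters. Indeed, $\Gamma$ and $\Delta$ are given by the formulas in the proof of Theorem~\ref{t:model}, in which the only divisors that depend on the parameters are $\delta'$ and $1+\delta'$. The vector $\eta$, and the numbers $\gamma$ in the proof of Theorem~\ref{t:span}, are obtained from $\Delta$ and $\Gamma$ by rational matrices. These matrices depend only on $s$ and are found by Gaussian elimination. All remaining formulas are explicit sums and products.

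It remains to choose the parameters. The solvability of \eqref{eq:problem} is expressed by an existential formula of polynomial length, with equations of degree at most $2$ and free variables $\delta_0,\dots,\delta_{r+4}$. So there is $E=2^T$, with $T$ a fixed polynomial in $\ell$, such that solvability depends only on the signs of finitely many integer polynomials of degree less than $E$, with coefficients less than $2^{E-2}$ in absolute value. We do not need to compute these polynomials.

In the regime \eqref{eq:hierarchy}, the sign of a non-zero polynomial is that of its dominant term. This term is found by minimizing the exponent of $\delta_{r+4}$, then that of $\delta_{r+3}$, and so on. Now put
\[
\delta_k=\rho^{E^k}\quad(0\leq k\leq r+4),\qquad \rho=2^{-E}.
\]
Distinct monomials of degree less than $E$ become distinct powers of $\rho$, and the dominant term becomes the lowest power. It determines the sign, because $2^{E-2}\rho/(1-\rho)<1$. So these parameters give the same answer as \eqref{eq:hierarchy}. Each $\delta_k$ is obtained from $1/2$ by $(k+1)T$ squarings, so the final circuits have polynomial size. Both $n$ and $\theta=\delta_{r+4}$ depend only on $\ell$.
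\end{proof}

\begin{remark}
A Blum--Shub--Smale machine \cite{BSS} evaluates a circuit in polynomial time. Hence, if such a machine could decide in polynomial time whether a phaseless interpolant at $2n+1$ complex nodes exists, then every problem in $\exists\R$ could be solved in polynomial time in that model. The circuit encoding matters: the numbers used in the proof have exponentially many digits, and we make no hardness claim for data written in binary.
\end{remark}

\section{Summary and further work}\label{s:summary}

The regular solution sets of complex phaseless interpolation are exactly the boundaries of compact parallelizable manifolds. For each dimension $d$, all of them occur as fibres of one sequence of nonadaptive information operators. With unit-cost arithmetic, deciding whether a fibre is empty is as hard as solving general polynomial systems with integer coefficients over the reals.

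Several questions remain. Our nodes come in very close pairs; does Theorem~\ref{t:main} hold almost surely for independent random nodes in a disc? We use almost $2n$ nodes, while $n+2$ nodes give only polygon spaces; is there a constant $k$ such that $n+k$ nodes give every finitely presented fundamental group? Which compact algebraic sets are solution sets of problems that are not regular? Finally, does Theorem~\ref{t:complexity} hold for data written in binary?

\begin{thebibliography}{99}

\bibitem[Akbulut and King, 1981]{AK}
Akbulut, S. and King, H. (1981). The topology of real algebraic sets with isolated singularities. \emph{Ann. of Math.}, 113:425--446.

\bibitem[Basu et al., 2006]{BPR}
Basu, S., Pollack, R., and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition.

\bibitem[Beinert and Plonka, 2015]{BP}
Beinert, R. and Plonka, G. (2015). Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. \emph{J. Fourier Anal. Appl.}, 21:1169--1198.

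\bibitem[Blum et al., 1989]{BSS}
Blum, L., Shub, M., and Smale, S. (1989). On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines. \emph{Bull. Amer. Math. Soc.}, 21:1--46.

\bibitem[Bodmann and Hammen, 2015]{BH}
Bodmann, B.~G. and Hammen, N. (2015). Stable phase retrieval with low-redundancy frames. \emph{Adv. Comput. Math.}, 41:317--331.

\bibitem[Farber and Sch\"utz, 2007]{FS}
Farber, M. and Sch\"utz, D. (2007). Homology of planar polygon spaces. \emph{Geom. Dedicata}, 125:75--92.

\bibitem[Kapovich and Millson, 1995]{KM95}
Kapovich, M. and Millson, J.~J. (1995). On the moduli space of polygons in the Euclidean plane. \emph{J. Differential Geom.}, 42.

\bibitem[Kapovich and Millson, 2002]{KM02}
Kapovich, M. and Millson, J.~J. (2002). Universality theorems for configuration spaces of planar linkages. \emph{Topology}, 41:1051--1107.

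\bibitem[Kervaire and Milnor, 1963]{KeM}
Kervaire, M.~A. and Milnor, J.~W. (1963). Groups of homotopy spheres: I. \emph{Ann. of Math.}, 77:504--537.

\bibitem[Kirby, 1989]{Kirby}
Kirby, R.~C. (1989). \emph{The Topology of 4-Manifolds}. Lecture Notes in Math. 1374, Springer.

\bibitem[Mn\"ev, 1988]{Mnev}
Mn\"ev, N.~E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, pages 527--543. Springer.

\bibitem[Przyby{\l}ek and Siedlecki, 2019]{PS19}
Przyby{\l}ek, M.~R. and Siedlecki, P. (2019). A note on the complexity of a phaseless polynomial interpolation. arXiv:1907.09371.

\bibitem[Przyby{\l}ek and Siedlecki, 2026]{PS26}
Przyby{\l}ek, M.~R. and Siedlecki, P. (2026). Information-based complexity vs computational complexity in phaseless polynomial interpolation. arXiv:2603.21008.

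\bibitem[Schaefer, 2013]{Sch}
Schaefer, M. (2013). Realizability of graphs and linkages. In Pach, J., editor, \emph{Thirty Essays on Geometric Graph Theory}, pages 461--482. Springer.

\bibitem[Seifert, 1936]{Sei}
Seifert, H. (1936). Algebraische Approximation von Mannigfaltigkeiten. \emph{Math. Z.}, 41:1--17.

\bibitem[Xu, 2026]{Xu}
Xu, Z. (2026). The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003.

\end{thebibliography}

\end{document}
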